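\documentclass[prd,nofootinbib,preprint,12pt]{revtex4}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\CL}{\mathop{\rm CL}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\sgn}{\mathop{\rm sgn}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nt}{n_{\rm tot}}
\newtheorem{propos}{Proposition}

\begin{document}

\title{How accurate can the parameter goodness-of-fit be\\
for repeated measurements of a compact model?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The parameter goodness-of-fit tests whether independent data sets are compatible. For Gaussian data and linear predictions its statistic has an exact $\chi^2$-distribution. We ask how closely a non-linear model can approach this result. We consider two or more Gaussian data sets which measure the same observables and differ only in exposure, and we assume that the predictions form a smooth, compact, connected manifold without boundary. If $R$ is its smallest radius of curvature, the largest error of the nominal $p$-value over all exposures above $n$ is at least $\exp[-nR^2/2-o(n)]$. This bound is attained for every even number of parameters. In particular, it is attained when a unitary mixing matrix is fitted to a Hermitian matrix with known, distinct eigenvalues and isotropic errors. If the number of parameters is odd, or if the manifold is not simply connected, the error is bounded below by a power of $1/n$. Among two-parameter models only the round sphere escapes such a power law.
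\end{abstract}

\maketitle

\section{Introduction}

A claim that two experiments disagree is only as reliable as the $p$-value behind it. In global fits this number is often obtained from the {\it parameter goodness-of-fit} (PG), which was introduced in Ref.~\cite{MSTV} and analysed by Maltoni and Schwetz~\cite{MS}. Its statistic is the increase of the $\chi^2$-minimum when independent data sets are forced to share their parameters. According to Ref.~\cite{MS} this statistic is exactly $\chi^2$-distributed for Gaussian data and linear predictions, whereas for non-linear predictions the result is asymptotic. The recent extension to data sets with a common prior~\cite{CLMS} is also derived in the linear approximation, and simulations show that non-linearity can matter in practice~\cite{Hardin}.

The effect of non-linearity on a likelihood ratio is usually described by an expansion in inverse powers of the sample size~\cite{Lawley}. For Gaussian data its first term is determined by the curvature of the manifold of predictions~\cite{Beale,Johansen,BW}. Such an expansion does not say whether all of its terms can vanish in a curved model, or how large the error is if they do. Examples from directional statistics suggest that special geometries can behave unusually well. For Fisher-distributed directions on a sphere there is a very accurate $\chi^2$-test of a common mean~\cite{Watson}, and on a hyperboloid there are exact results of this kind~\cite{Jensen}. These examples concern non-Gaussian data.

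In this note we find the best accuracy which the PG can reach in a class of curved Gaussian models. The data sets measure the same observables with arbitrary exposures, and the predictions form a smooth, compact, connected manifold without boundary. We prove that the worst-case error cannot decrease faster than an exponential whose rate is fixed by the largest curvature. We show that this rate is attained, and that a model with an odd number of parameters or a non-contractible loop cannot do better than a power law. We are not aware of earlier results of this type for the PG or for other likelihood ratio tests in curved Gaussian models.

The main step is to show that a PG without power corrections forces the Laplace approximation of the integrated likelihood to have no power corrections either. This connects the test to the theory of exact stationary phase~\cite{DH}. Kirwan~\cite{Kirwan} discovered that exactness excludes critical points of odd index, and Richards~\cite{Richards} applied her theorem to normalising constants in statistics. We use the same idea, in a version which we prove below. Our examples rest on the integral of Harish-Chandra, Itzykson and Zuber~\cite{HC,IZ}.

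We fix the setting and summarise the results in Sec.~\ref{sec:def}. The lower bounds are derived in Sec.~\ref{sec:lower}, and Sec.~\ref{sec:upper} contains the models which attain the exponential bound. Examples and limitations are discussed in Sec.~\ref{sec:ex}, and Sec.~\ref{sec:concl} gives our conclusions.

\section{The accuracy of the parameter goodness-of-fit}
\label{sec:def}

\subsection{The test statistic}

Let $D\ge2$ independent data sets measure the same $N$ observables. The covariance matrix of set $r$ is a known matrix divided by an {\it exposure} $n_r$. After a linear change of variables the data $x_r\in\RR^N$ are normal with mean $\mu$ and covariance ${\bf 1}/n_r$. The theory states that $\mu$ lies in a set $M$ of predictions. Throughout, $M$ is a smooth, compact, connected submanifold of $\RR^N$ without boundary. Its dimension $P\ge1$ is the number of parameters, and $k=N-P\ge 1$. Integrals over $M$ refer to the induced volume, whose total is $V$.

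The statistic of the PG, called $\bar\chi^2_{\rm min}$ in Ref.~\cite{MS}, is
\begin{equation}
T=\min_{y\in M}\sum_{r=1}^D\chi^2_r(y)-\sum_{r=1}^D\chi^2_{r,\rm min}\,,
\qquad \chi^2_r(y)=n_r|x_r-y|^2 .
\end{equation}
The nominal $p$-value is $\CL(T,P_c)$, where $P_c=(D-1)P$ and $\CL(t,P_c)$ is the upper tail probability of a $\chi^2$-distribution with $P_c$ degrees of freedom (d.o.f.).

Let $d(x)$ be the distance from $x$ to $M$, and put
\begin{equation}
h(x,y)=|x-y|^2-d(x)^2 ,
\end{equation}
so that $n_rh(x_r,y)$ is the $\Delta\chi^2$ of set $r$. We write $\nt=\sum_rn_r$, $w_r=n_r/\nt$ and $\bar x=\sum_rw_rx_r$. Then $T=\nt\,q$, where
\begin{equation}\label{eq:q}
q=\sum_rw_r\left[|x_r-\bar x|^2-d(x_r)^2\right]+d(\bar x)^2
 =\sum_rw_r\,h(x_r,\mu)-h(\bar x,\mu)\,.
\end{equation}

\subsection{The error of the nominal $p$-value}

We measure the accuracy which can be guaranteed once every data set has exposure at least $n$:
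\begin{equation}\label{eq:eps}
\eps(n)=\sup_{n_1,\ldots,n_D\ge n}\;\sup_{\mu\in M}\;\sup_{t\ge0}\;
\bigl|\,{\rm Pr}_\mu(T>t)-\CL(t,P_c)\,\bigr|\,.
\end{equation}
Here $M$ and $D$ are fixed, and $\eps(n)$ is non-increasing. We say that the model has {\it power corrections} if there is a $K$ such that $\eps(n)\ge n^{-K}$ for all large $n$. Otherwise we call it {\it exceptional}.

For a normal vector $\nu$ at $y\in M$ let $S_\nu$ be the shape operator. Its sign is chosen such that the function $y'\mapsto|y+\nu-y'|^2/2$ on $M$ has the Hessian ${\bf 1}-S_\nu$ at $y$. For unit vectors $\nu$ the eigenvalues of $S_\nu$ are the principal curvatures. We denote the largest of them, over all $y$ and $\nu$, by $1/R$. This is the maximal intrinsic curvature of Ref.~\cite{BW}, and $\sqrt n\,R$ is the smallest radius of curvature in units of the standard deviation at exposure $n$.

Our main result is that every model satisfies
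\begin{equation}\label{eq:main}
\liminf_{n\to\infty}\frac{\log\eps(n)}{n}\ge-\frac{R^2}{2}\,,
\end{equation}
and that for every even $P$, every $R$ and every $D\ge2$ there is a model with $\eps(n)\le Ce^{-nR^2/2}$. For odd $P$ all models have power corrections.

\section{Lower bounds on the error}
\label{sec:lower}

Since Eq.~\eqref{eq:main} is obvious for a model with power corrections, our task is to understand the exceptional models.

\subsection{The integrated likelihood}

Let $\Omega$ be the set of points $x$ which have a unique nearest point $y\in M$, with ${\bf 1}-S_\nu$ positive definite for $\nu=x-y$. This set is open and contains $M$, and $y$ depends smoothly on $x\in\Omega$. On $\Omega$ we define
\begin{equation}
j=\det({\bf 1}-S_\nu)^{1/2},\qquad U=1/j\,,
\end{equation}
and the Lebesgue measure is $\dd x=j^2\,\dd\nu\,\dd y$. The likelihood at exposure $1/\tau$, integrated over the model and divided by its maximum, is proportional to
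\begin{equation}
Z(\tau,x)=(2\pi\tau)^{-P/2}\int_Me^{-h(x,y)/2\tau}\,\dd y\,.
\end{equation}
We need two standard consequences of Laplace's method (see Sec.~7.7 of Ref.~\cite{Hormander}).

(L1) $Z$ is smooth on $[0,\infty)\times\Omega$, with Taylor series $U(1+c_1\tau+c_2\tau^2+\ldots)$ at $\tau=0$. For fixed $y$ each $c_l$ is a rational function of $\nu$, regular where ${\bf 1}-S_\nu$ is invertible. The same rational functions are the coefficients of the stationary phase expansion at a non-degenerate critical point of any index.

(L2) Let a smooth phase $\Phi\ge0$ vanish exactly on a compact submanifold, with a non-degenerate transverse Hessian. Integrate $e^{-\Phi/2\tau}$ over a small neighbourhood of this submanifold, against an amplitude which is smooth up to $\tau=0$. The result has a complete asymptotic expansion in powers of $\tau$. If the phase and the amplitude depend smoothly on a parameter, and the assumptions hold for each of its values with the same submanifold, then the coefficients are continuous in the parameter.

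\begin{propos}\label{prop:laplace}
In an exceptional model $c_l\equiv0$ for all $l\ge1$.
\end{propos}

The proof has three steps. We compare the combined fit with the individual fits, let one data set dominate, and extract a sum of squares.

{\it Step 1.} Fix $n_1$ and let $n_2=\ldots=n_D\to\infty$. As $n\to\infty$, the quantity $nh(\mu+z/\sqrt n,\mu)$ tends locally uniformly to the squared tangential component of $z$. Hence Eq.~\eqref{eq:q} shows that $T$ converges in distribution to $n_1h(x_1,\mu)+|g|^2$, where $g$ is an independent standard normal vector of length $L=(D-2)P$. It follows that, for $n_1\ge n$ and all $\mu$ and $t$,
\begin{equation}\label{eq:single}
\bigl|\,{\rm Pr}_\mu\bigl(n_1h(x_1,\mu)+|g|^2>t\bigr)-\CL(t,P_c)\,\bigr|\le\eps(n)\,.
\end{equation}

Let $0<a<1$. Both $T$ and its limit are stochastically bounded by a $\chi^2$-variable with $DN$ d.o.f. The differences of tail probabilities in Eqs.~\eqref{eq:eps} and \eqref{eq:single} are therefore also at most $Ce^{-(1-a/2)t/2}$, and hence at most $C\eps(n)^{a/2}e^{-(1-a/2)^2t/2}$. Since $(1-a/2)^2>1-a$, integration over $t$ gives
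\begin{equation}\label{eq:mgf}
\begin{split}
\E_\mu\,e^{(1-a)T/2}&=a^{-P_c/2}+O\bigl(\eps(n)^{a/2}\bigr),\\
\E_\mu\,e^{(1-a)n_rh(x_r,\mu)/2}&=a^{-P/2}+O\bigl(\eps(n)^{a/2}\bigr),
\end{split}
\end{equation}
uniformly in $\mu$, with $n=\min_rn_r$.

Now fix the weights $w_r$, choose $n_r=w_r/(a\tau)$, and put
\begin{equation}
\Phi=q+\frac1a\sum_rw_r\,d(x_r)^2,\qquad C_0=\prod_r(n_r/2\pi)^{N/2}.
\end{equation}
By Eq.~\eqref{eq:q} the joint density of the data is
$C_0\exp\{-[q+h(\bar x,\mu)+\sum_rw_rd(x_r)^2]/2a\tau\}$.
Integrating first over $\mu$ we find the exact relations
\begin{align}
\int_M\E_\mu\,e^{(1-a)T/2}\,\dd\mu
 &=C_0\,(2\pi a\tau)^{P/2}\int e^{-\Phi/2\tau}Z(a\tau,\bar x)\prod_r\dd x_r\,,\\
\int_M\prod_r\E_\mu\,e^{(1-a)n_rh(x_r,\mu)/2}\,\dd\mu
 &=C_0\,(2\pi\tau)^{P/2}\int e^{-\Phi/2\tau}Z(\tau,\bar x)\prod_r\dd x_r\,.
\end{align}
We multiply the first by $a^{P/2}$ and subtract it from the second. The leading terms from Eq.~\eqref{eq:mgf} cancel, so that
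\begin{equation}\label{eq:J}
I(\tau)=\int e^{-\Phi/2\tau}\bigl[Z(\tau,\bar x)-Z(a\tau,\bar x)\bigr]\prod_r\dd x_r
\end{equation}
is bounded by $C\eps(n)^{a/2}$ times a fixed power of $\tau$.

The phase satisfies $\Phi\ge\min_{y\in M}\sum_rw_r|x_r-y|^2$, and it vanishes on the diagonal $x_1=\ldots=x_D\in M$. Thus (L2) applies near the diagonal. The remaining region is exponentially suppressed, because $Z(\tau,x)\le V(2\pi\tau)^{-P/2}$. In an exceptional model there are, for each $K$, arbitrarily small $\tau$ with $|I(\tau)|\le\tau^K$. Consequently all coefficients in the expansion of $I$ vanish.

Near the diagonal we substitute $x_r=y_r+\sqrt a\,\nu_r$, with $\nu_r$ normal at $y_r$, and drop the constant factor $a^{Dk/2}$ of the Jacobian. The phase becomes $q+\sum_rw_r|\nu_r|^2$. The phase and the amplitude are smooth in $\sqrt a$ down to $a=0$. The transverse Hessian is still non-degenerate there, since $q(y_1,\ldots,y_D)\ge\sum_rw_r|y_r-\bar y|^2$. By (L2) the coefficients vanish also at $a=0$, where the integrals over the $\nu_r$ factor out. With $B(\tau,x)=Z(\tau,x)-U(x)$ we obtain, for all positive weights,
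\begin{equation}\label{eq:onM}
\int e^{-q(y_1,\ldots,y_D)/2\tau}\,B(\tau,\bar y)\prod_r\dd y_r=O(\tau^\infty)\,.
\end{equation}
The integral extends over a neighbourhood of the diagonal in $M^D$, and $O(\tau^\infty)$ means smaller than every power.

{\it Step 2.} Suppose that some derivative of $B$ with respect to $(\tau,x)$ is non-zero at a point $(0,y)$ with $y\in M$. Let $p$ be the lowest order for which this happens anywhere on $M$. Let $B_y(\sigma,\xi)$ be the homogeneous Taylor polynomial of degree $p$ of $B(\sigma,y+\xi)$. It is divisible by $\sigma$, since $B(0,x)=0$, and in particular $p\ge1$. The derivatives of order $p-1$ vanish on all of $\{0\}\times M$. Differentiating them along $M$ shows that $B_y$ depends only on the normal component of $\xi$.

In Eq.~\eqref{eq:onM} we choose $w_1=\ldots=w_{D-1}=w$ and $\tau=w\sigma$. We write $y=y_D$ and $\xi=\sum_{r<D}(y_r-y)$, so that $\bar y=y+w\xi$ and
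\begin{equation}
\frac qw=\sum_{r<D}|y_r-y|^2-w|\xi|^2+\frac{d(y+w\xi)^2}{w}\,.
\end{equation}
This phase is smooth down to $w=0$, where only the first term survives. The amplitude $w^{-p}B(w\sigma,y+w\xi)$ is also smooth, and equals $B_y(\sigma,\xi)$ at $w=0$. A second use of (L2) gives
\begin{equation}\label{eq:w0}
\int_{M^D}\exp\Bigl[-\frac1{2\sigma}\sum_{r<D}|y_r-y|^2\Bigr]\,
B_y(\sigma,\xi)\prod_r\dd y_r=O(\sigma^\infty)\,.
\end{equation}

{\it Step 3.} For a small normal vector $\eta$ at $y$ we have $h(y+\eta,y')=|y'-y|^2-2\eta\cdot(y'-y)$, and therefore
\begin{equation}
Z(\sigma,y+\eta)^{D-1}=(2\pi\sigma)^{-P_c/2}\int_{M^{D-1}}
\exp\Bigl[-\frac1{2\sigma}\sum_{r<D}|y_r-y|^2+\frac{\eta\cdot\xi}{\sigma}\Bigr]
\prod_{r<D}\dd y_r\,.
\end{equation}
Since $B_y(\sigma,\xi)=\sigma^pB_y(1,\xi/\sigma)$, Eq.~\eqref{eq:w0} can be written as
\begin{equation}\label{eq:pair}
\int_MB_y(1,\partial_\eta)\,Z(\sigma,y+\eta)^{D-1}\Big|_{\eta=0}\,\dd y=O(\sigma^\infty)\,.
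\end{equation}
Expand $B_y(\sigma,\eta)=\sum_{l=\ell}^p\sigma^l\gamma_{l,y}(\eta)$, where $\gamma_{l,y}$ is homogeneous of degree $p-l$, and $\ell\ge1$ is the smallest index which occurs for some $y$. Because $U=1$ on $M$, the Taylor series of $Z^{D-1}-U^{D-1}$ in $(\sigma,\eta)$ is $(D-1)B_y$ plus terms of degree larger than $p$. The coefficient of $\sigma^\ell$ in $Z^{D-1}$ is thus
\begin{equation}
(D-1)\,\gamma_{\ell,y}(\eta)+O\bigl(|\eta|^{p-\ell+1}\bigr).
\end{equation}
The operator $B_y(1,\partial_\eta)$ is $\gamma_{\ell,y}(\partial_\eta)$ plus derivatives of order less than $p-\ell$. Write $\gamma_{\ell,y}(\eta)=\sum_\alpha\gamma_\alpha(y)\eta^\alpha$ in orthonormal coordinates. Then the coefficient of $\sigma^\ell$ on the left of Eq.~\eqref{eq:pair} is
\begin{equation}
(D-1)\int_M\sum_\alpha\alpha!\,\gamma_\alpha(y)^2\,\dd y>0\,,
\end{equation}
which is a contradiction. Hence all derivatives of $B$ vanish on $\{0\}\times M$. Each $c_l$ is then a rational function of $\nu$ with zero Taylor series, and it vanishes identically. \hfill$\Box$

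\subsection{The geometry of exceptional models}

\begin{propos}\label{prop:geom}
An exceptional model has the following properties.
\begin{enumerate}
\item[(i)] $U$ is harmonic on $\Omega$.
\item[(ii)] $P$ is even, $M$ is simply connected, and every non-zero principal curvature has even multiplicity.
\item[(iii)] If ${\bf 1}-S_\nu$ is positive definite at $y$, then $y$ is the unique nearest point of $y+\nu$. The complement of $\Omega$ has measure zero, and $U\to\infty$ at the boundary of $\Omega$.
\item[(iv)] If $P=2$, then $M$ is a round sphere.
\end{enumerate}
\end{propos}

Put $\rho=d^2$. The function $(2\pi\tau)^{-k/2}e^{-\rho/2\tau}Z$ is a superposition of heat kernels. Using $|\nabla\rho|^2=4\rho$, its heat equation on $\Omega$ takes the form
\begin{equation}
(\Delta\rho-2k)Z+2\nabla\rho\cdot\nabla Z=2\tau\,(\Delta Z-2\partial_\tau Z)\,.
\end{equation}
Since $c_1=0$, the orders $\tau^0$ and $\tau^1$ give
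\begin{equation}\label{eq:transport}
\Delta\rho+2\nabla\log U\cdot\nabla\rho=2k\,,\qquad\Delta U=0\,.
\end{equation}
This proves (i). It follows that $U$ is real analytic. The first equation is then elliptic with analytic coefficients, so $\rho$ is analytic too. The nearest-point map $x-\nabla\rho/2$, restricted to tangent planes, provides analytic charts for $M$.

For (ii) we adapt the idea of Ref.~\cite{Kirwan}. We know exactness only up to a remainder, and analyticity will make up for this. Call $x$ generic if $f(y)=|x-y|^2/2$ is a Morse function on $M$ with distinct critical values. The Morse property holds on a dense open set~\cite{Milnor}. On this set two different critical points $y_l$ have critical values with different $x$-gradients $x-y_l$, so the generic points are dense as well. Fix a generic $x$, with critical values $f_l$ and indices $\iota_l$. By (L1) and Proposition~\ref{prop:laplace},
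\begin{equation}\label{eq:sp}
\int_Me^{-\ii sf}\,\dd y=(\ii s)^{-P/2}\sum_l\ii^{\iota_l}\,a_l\,e^{-\ii sf_l}+{\cal R}(s)\,,
\end{equation}
with constants $a_l>0$ and ${\cal R}(s)=O(s^{-\infty})$ as $s\to+\infty$.

In fact ${\cal R}(s)=O(e^{-cs})$ for some $c>0$. To see this we use the analytic stationary phase theorem (Theorem~2.8 of Ref.~\cite{Sjostrand}). Let $\varphi$ and $u$ be analytic near $0\in\RR^P$. Assume that $0$ is a non-degenerate critical point with $\varphi(0)=0$, and that ${\rm Re}\,\varphi>0$ at all other real points. The theorem states that, for a sufficiently large $C$, the integral of $e^{-s\varphi}u$ over a small neighbourhood differs by $O(e^{-cs})$ from its stationary phase series truncated after $s/C$ terms.

Let $G_t$ be the gradient flow of $f$ and $J_t$ its Jacobian. The integral in Eq.~\eqref{eq:sp} equals $\int_Me^{-\ii sf\circ G_t}J_t\,\dd y$ for real $t$, and by analyticity for small complex $t$. The flow fixes the non-degenerate critical points, so $f\circ G_t=f+t|\nabla f|^2(1+O(t))$ uniformly on $M$. For small negative imaginary $t$, the real part of $\ii f\circ G_t$ is therefore positive away from the critical points. The theorem applies near each of them, and the rest of $M$ contributes an exponentially small amount. As the $f_l$ are distinct, the series must be those of Eq.~\eqref{eq:sp}, which have one term each. This proves the bound on ${\cal R}$.

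We multiply Eq.~\eqref{eq:sp} by $\ii^{P+1}s^Pe^{\ii sz}$, with ${\rm Im}\,z>0$, and integrate over $s>0$:
\begin{equation}\label{eq:cauchy}
P!\int_M\frac{\dd y}{(f-z)^{P+1}}
=\Gamma(1+P/2)\sum_l\frac{\ii^{\iota_l}\,a_l}{(f_l-z)^{1+P/2}}+\tilde{\cal R}(z)\,.
\end{equation}
The powers take their principal values, and $\tilde{\cal R}$ is holomorphic for ${\rm Im}\,z>-c$. For real $z<\min f$ the left side and all terms of even index are real. Hence ${\rm Im}\,\tilde{\cal R}(z)$ cancels the imaginary part of the terms of odd index. If such terms exist, this identity continues analytically along the real axis up to the lowest critical value of odd index. There exactly one term diverges while $\tilde{\cal R}$ remains bounded, which is impossible. So all indices are even.

The maximum of $f$ has index $P$, so $P$ is even. By Morse theory~\cite{Milnor} $M$ has the homotopy type of a cell complex without 1-cells. As $M$ is connected, it is simply connected and $f$ has just one local minimum. A non-degenerate critical point keeps its index under small changes of $x$, so its index is even also for non-generic $x$. For $x=y+ru$, with $u$ a unit normal, the index of $y$ is the number of eigenvalues of $S_u$ above $1/r$. Varying $r$ and the sign of $u$ completes the proof of (ii).

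For (iii), suppose that ${\bf 1}-S_\nu$ is positive definite and that $y'\ne y$ is a nearest point of $x=y+\nu$. Moving $x$ slightly towards $y'$ makes $y'$ a non-degenerate minimum and preserves a non-degenerate local minimum near $y$. A nearby generic point then gives two local minima, which we have excluded. It follows that a point outside $\Omega$ has only degenerate nearest points. Such points are critical values of the map $(y,\nu)\mapsto y+\nu$, and they have measure zero by Sard's theorem. If $x\in\Omega$ approaches such a point, its nearest points accumulate only at degenerate ones, so $j(x)\to0$.

Finally, let ${\rm II}$ be the second fundamental form and $H$ its trace, so that $\tr S_\nu=H\cdot\nu$. We have $U=1+\frac12H\cdot\nu+\frac14\tr S_\nu^2+\frac18(H\cdot\nu)^2+O(|\nu|^3)$. On $M$ the tangential second derivatives contribute $-H\cdot\nabla U$ to the Laplacian, and we find
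\begin{equation}\label{eq:KP}
0=4\,\Delta U=2|{\rm II}|^2-|H|^2 .
\end{equation}
For $P=2$ the right side is twice the squared norm of the trace-free part of ${\rm II}$. So $M$ is totally umbilic, and being compact and connected it is a round sphere. Equation~\eqref{eq:KP} and this consequence of it are familiar from the theory of uniform measures~\cite{KP}. \hfill$\Box$

\subsection{The exponential bound}

\begin{propos}\label{prop:lower}
For every model of Sec.~\ref{sec:def} and every $D\ge2$,
\begin{equation}
\eps(n)\ge\exp\bigl[-nR^2/2-o(n)\bigr]\qquad(n\to\infty)\,.
\end{equation}
If $P$ is odd, if $M$ is not simply connected, or if $P=2$ and $M$ is not a round sphere, then $\eps(n)\ge n^{-K}$ for some $K=K(M,D)$ and all large $n$.
\end{propos}

The second statement is contained in Proposition~\ref{prop:geom}. For the first one we may assume that the model is exceptional. We fix $R'>R$ and write $\omega_k$ for the volume of the unit ball in $\RR^k$.

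In the first part of the argument we show that the singularities of $U$ produce a strict excess over the flat value:
\begin{equation}\label{eq:excess}
\int_{d(x)<R'}U\,\dd x>V\omega_kR'^{\,k} .
\end{equation}
For a unit normal $u$ at $y$, let $j_+(y,ru)$ be $\det({\bf 1}-rS_u)^{1/2}$ from $r=0$ up to its first zero, and zero afterwards. By Proposition~\ref{prop:geom}(ii) the square root is a product of factors $1-r\kappa_i$ with $|\kappa_i|\le1/R$. Hence
\begin{equation}
A(r)=\int j_+(y,ru)\,\dd u\,\dd y
\end{equation}
is Lipschitz on $[0,R']$, and $A(0)=Vk\omega_k$. By Proposition~\ref{prop:geom}(iii) the left side of Eq.~\eqref{eq:excess} is $\int_0^{R'}A(r)r^{k-1}\dd r$. It suffices to show that $A$ is non-decreasing and not constant.

Choose smooth, concave, non-decreasing functions $\Psi_s$ which are the identity on $[0,s]$ and constant on $[2s,\infty)$. Since $U\to\infty$ at the boundary of $\Omega$, the function $\Psi_s(U)$ extends smoothly to $\RR^N$. Its Laplacian is $\Psi_s''(U)|\nabla U|^2\le0$ on $\Omega$ and zero elsewhere. Let $\psi(r)\ge0$ be smooth, constant near $0$, and zero for $r\ge R'$. We integrate by parts, using $\nabla d\cdot\nabla U=-\partial_rj/j^2$ and $\dd x=j^2r^{k-1}\dd r\,\dd u\,\dd y$:
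\begin{equation}\label{eq:flux}
\begin{split}
\int\psi(d)\,|\Delta\Psi_s(U)|\,\dd x
&=-\int_\Omega\psi'(r)\,\Psi_s'(U)\,\partial_rj\;r^{k-1}\dd r\,\dd u\,\dd y\\
&\longrightarrow-\int_0^{R'}\psi'(r)A'(r)\,r^{k-1}\dd r\qquad(s\to\infty)\,.
\end{split}
\end{equation}
The limit follows from dominated convergence. As $-\psi'$ can be any non-negative test function on $(0,R')$, we get $A'\ge0$.

If $A$ were constant, Eq.~\eqref{eq:flux} would give $\Delta\Psi_s(U)\to0$ locally in $L^1$ on $\{d<R'\}$. Also $\Psi_s(U)\to U$ in $L^1$ on this set. Thus $U$ would be weakly harmonic there, and locally bounded by Weyl's lemma. But $U(y+ru)\to\infty$ as $r\uparrow R$ if $u$ is a direction of largest curvature. This proves Eq.~\eqref{eq:excess}.

It remains to turn the excess into an error of the $p$-value. For $\eta>0$ let $v(r)$ be the volume of
\begin{equation}
\bigl\{(\mu,x,g)\in M\times\RR^N\times\RR^L:\;
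|x-\mu|^2+|g|^2<r^2,\;\;h(x,\mu)+|g|^2\le\eta\bigr\}\,.
\end{equation}
Its counterpart $v_0(r)$ for a linear model is $V$ times the volume of the set of $(g',\nu)\in\RR^{P_c}\times\RR^k$ with $|g'|^2+|\nu|^2<r^2$ and $|g'|^2\le\eta$. Both functions are continuous, and $v_0(R')\le\omega_{P_c}\eta^{P_c/2}\,V\omega_kR'^{\,k}$. For fixed $x\in\Omega$ with $d(x)<R'$, the pairs $(\mu,g)$ counted in $v(R')$ have volume $\omega_{P_c}\eta^{P_c/2}[U(x)+o(1)]$ as $\eta\to0$. By Fatou's lemma and Eq.~\eqref{eq:excess} we can fix an $\eta$ such that $v(R')>v_0(R')$.

Consider now
\begin{equation}
F(n)=\int_0^\infty e^{-nr^2/2}\,\dd(v-v_0)(r)\,.
\end{equation}
This function is holomorphic and bounded for ${\rm Re}\,n\ge1$. For real $n$, the quantity $-(n/2\pi)^{(N+L)/2}F(n)$ is the integral over $\mu$ of the difference in Eq.~\eqref{eq:single}, taken at $n_1=n$ and $t=n\eta$. Hence
\begin{equation}\label{eq:Feps}
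|F(n)|\le V\eps(n)\qquad(n\ge2\pi)\,.
\end{equation}
If $e^{nR'^2/2}F(n)$ were bounded for real $n\ge1$, it would be bounded in the half-plane, by the Phragm\'en--Lindel\"of theorem applied to the two quadrants. The Paley--Wiener theorem, applied to $F(n)/n$, would then give $v=v_0$ on $[0,R']$, which is false. Therefore $\limsup n^{-1}\log|F(n)|\ge-R'^2/2$.

To pass to all large $n$ we use the theorem of Ahlfors and Heins~\cite{AH}. For a non-zero bounded holomorphic function in a right half-plane, $n^{-1}\log|F(n)|$ converges to its upper limit as $n\to+\infty$ outside a set on which $\int\dd n/n$ is finite. Thus, given $\gamma>0$, every sufficiently remote interval $[n,(1+\gamma)n]$ contains an $n'$ with $|F(n')|\ge e^{-n'(R'^2/2+\gamma)}$. By Eq.~\eqref{eq:Feps} we have $\eps(n)\ge\eps(n')\ge|F(n')|/V$. Letting $\gamma\downarrow0$ and $R'\downarrow R$ gives Eq.~\eqref{eq:main}. \hfill$\Box$

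\section{Models which attain the bound}
\label{sec:upper}

Let the observable be a Hermitian $m\times m$ matrix, $m\ge2$, with the norm $|x|^2=\tr x^2$. We assume that its eigenvalues $\lambda_1>\ldots>\lambda_m$ are known and that the mixing matrix is to be fitted:
\begin{equation}\label{eq:orbit}
M=\{\,Q\,{\rm diag}(\lambda)\,Q^\dagger:\;Q\mbox{ unitary}\,\}\,.
\end{equation}
Here $N=m^2$, $P=m(m-1)$ and $k=m$. Let $\delta$ be the smallest gap between the $\lambda_i$. At ${\rm diag}(\lambda)$ the normal vectors are the diagonal matrices $\nu$. The real and imaginary rotations in the $(i,j)$ plane both give the eigenvalue $-(\nu_i-\nu_j)/(\lambda_i-\lambda_j)$ of $S_\nu$. Hence $R=\delta/\sqrt2$.

\begin{propos}\label{prop:upper}
In the model \eqref{eq:orbit} let $D\ge2$ and $n_1,\ldots,n_D\ge n\ge1$. Then the joint distribution of $T,\chi^2_{1,\rm min},\ldots,\chi^2_{D,\rm min}$ is within total variation distance $Ce^{-nR^2/2}$ of that of independent $\chi^2$-variables with $P_c,m,\ldots,m$ d.o.f. The constant $C$ depends only on $\lambda$ and $D$. In particular,
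\begin{equation}\label{eq:sharp}
\lim_{n\to\infty}\frac{\log\eps(n)}{n}=-\frac{R^2}{2}\,.
\end{equation}
\end{propos}

Let $z_r$ and $z$ be the vectors of eigenvalues of $n_rx_r$ and of $\sum_rn_rx_r$. We order them so that they lie in the open cone ${\cal C}\subset\RR^m$ of strictly decreasing vectors, which is possible almost surely. The best fit aligns the ordered eigenvectors of prediction and data, and so
\begin{equation}\label{eq:Tmat}
\chi^2_{r,\rm min}=|z_r-n_r\lambda|^2/n_r\,,\qquad
T=2\lambda\cdot\Bigl(\sum_rz_r-z\Bigr).
\end{equation}
Write $\Pi(z)=\prod_{i<j}(z_i-z_j)$ and $c=\prod_{i=1}^{m-1}i!$, and let $\phi_n$ be the centred normal density with covariance $n{\bf 1}$. The formula of Refs.~\cite{HC,IZ}, for the normalised Haar measure, is
\begin{equation}
{\cal H}(\zeta,z)\equiv\int e^{\tr[{\rm diag}(\zeta)\,Q\,{\rm diag}(z)\,Q^\dagger]}\,\dd Q
=\frac{c}{\Pi(\zeta)\Pi(z)}\sum_\sigma\sgn\sigma\;e^{\zeta\cdot\sigma z},
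\end{equation}
where $\sigma$ runs over the permutations.

Consider first pure noise, $\mu=0$. Then $z_r$ has the Gaussian unitary ensemble density $\Pi(z_r)^2\phi_{n_r}(z_r)/(c\,n_r^{P/2})$ on ${\cal C}$, and the eigenvectors are independent and Haar distributed. The conditional law of $z$ is known~\cite{DRW}, and we derive it in the form we need. It satisfies
\begin{equation}\label{eq:prod}
\E[{\cal H}(\zeta,z)\,|\,z_1,\ldots,z_D]=\prod_r{\cal H}(\zeta,z_r)\,.
\end{equation}
List each of the vectors $e_i-e_j$ with $i<j$ exactly $D-1$ times, as $\beta_1,\ldots,\beta_{P_c/2}$. Let ${\cal K}$ be the image of the Lebesgue measure on the positive orthant under $(t_l)\mapsto\sum_lt_l\beta_l$. For $\zeta\in{\cal C}$ we have $\int e^{-\zeta\cdot v}{\cal K}(\dd v)=\Pi(\zeta)^{1-D}$. The conditional expectation of $1/\Pi(z)$ is almost surely finite, because the unconditional one is. After multiplication by $\Pi(\zeta)$, both sides of Eq.~\eqref{eq:prod} are therefore Laplace transforms of signed measures, absolutely convergent for $\zeta\in{\cal C}$. These measures coincide. Restricting them to ${\cal C}$ gives the conditional law
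\begin{equation}\label{eq:horn}
{\bf 1}_{\cal C}(z)\,\frac{c^{D-1}\,\Pi(z)}{\prod_r\Pi(z_r)}
\sum_{\sigma_1,\ldots,\sigma_D}\Bigl(\prod_r\sgn\sigma_r\Bigr)\,
{\cal K}\Bigl(\sum_r\sigma_rz_r-\dd z\Bigr).
\end{equation}

For $\mu\in M$ the joint law of the eigenvalues is multiplied by the averaged likelihood ratio ${\cal H}(\lambda,z)e^{-\nt|\lambda|^2/2}$. We substitute $u_r=\sigma_rz_r$, which turns the sums over permutations into integrals over all of $\RR^m$. The factors $c$ and $\Pi(z)$ cancel. For a bounded function $f$ we obtain
\begin{equation}\label{eq:rep}
\E_\mu f(z_1,\ldots,z_D,z)
=\E\bigl[\,W\,b(u)\,f(u_1^\downarrow,\ldots,u_D^\downarrow,u)\,\bigr],
\qquad u=\sum_ru_r-v\,,
\end{equation}
where the arrow denotes decreasing rearrangement and
\begin{equation}
W=\prod_r\frac{\Pi(u_r)}{\Pi(n_r\lambda)}\,,\qquad
b(u)={\bf 1}_{\cal C}(u)\sum_\sigma\sgn\sigma\;e^{-\lambda\cdot(u-\sigma u)} .
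\end{equation}
On the right of Eq.~\eqref{eq:rep} the variables $u_1,\ldots,u_D,v$ are independent. The vector $u_r$ is normal with mean $n_r\lambda$ and covariance $n_r{\bf 1}$. The vector $v$ has the law $\Pi(\lambda)^{D-1}e^{-\lambda\cdot v}{\cal K}(\dd v)$, that is, $v=\sum_lE_l\beta_l/(\lambda\cdot\beta_l)$ with independent standard exponential variables $E_l$.

Suppose that we replace $b$ by $1$ and $u_r^\downarrow$ by $u_r$. Then Eq.~\eqref{eq:Tmat} becomes $T=2\sum_lE_l$ and $\chi^2_{r,\rm min}=|u_r-n_r\lambda|^2/n_r$, which are independent $\chi^2$-variables with the stated d.o.f. The weight $W$ has no effect on them. Indeed, $\Pi$ is harmonic, so its mean over any sphere centred at $n_r\lambda$ is $\Pi(n_r\lambda)$. The total variation distance is consequently at most
\begin{equation}\label{eq:tv}
\E\Bigl[\,|W|\,\Bigl(|b(u)-1|+2\sum_r{\bf 1}\{u_r\notin{\cal C}\}\Bigr)\Bigr].
\end{equation}

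Let $\alpha_i=e_i-e_{i+1}$. For $u\in{\cal C}$ and $\sigma\ne{\rm id}$, summation by parts gives $\lambda\cdot(u-\sigma u)\ge\delta\min_i\alpha_i\cdot u$. Outside ${\cal C}$ some $\alpha_i\cdot u$ is non-positive. Therefore
\begin{equation}\label{eq:chernoff}
|b(u)-1|\le m!\sum_ie^{-\delta\,\alpha_i\cdot u/4},\qquad
{\bf 1}\{u_r\notin{\cal C}\}\le\sum_ie^{-\delta\,\alpha_i\cdot u_r/2}.
\end{equation}
For $s\ge0$ we have $\E\,e^{-s\alpha_i\cdot u_r}\le e^{-n_r(s\delta-s^2)}$. Under this exponential weight $u_r/n_r$ is normal with mean $\lambda-s\alpha_i$ and variances at most one, so the factor $|W|$ costs only a constant. The second sum in Eq.~\eqref{eq:chernoff} thus contributes $O(e^{-n\delta^2/4})$ to Eq.~\eqref{eq:tv}. The terms of the first sum contribute $O(e^{-3\nt\delta^2/16})\,\E\,e^{\delta\alpha_i\cdot v/4}$. The last expectation is finite, since the coefficient of each $E_l$ in the exponent is at most $1/2$. As $\nt\ge2n$, these terms are also $O(e^{-n\delta^2/4})$. This proves the bound, because $\delta^2/4=R^2/2$. Equation~\eqref{eq:sharp} follows from Proposition~\ref{prop:lower}. \hfill$\Box$

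For $m=2$ the model is a two-dimensional sphere of radius $R$. The Cartesian product of $P/2$ such spheres has the same $R$. Its statistic is a sum of independent terms, one for each factor, so its error is at most the sum of their errors. Thus Eq.~\eqref{eq:sharp} is realised for every even $P$.

\section{Examples and discussion}
\label{sec:ex}

We now give one case in closed form, compare real and complex mixing, and comment on the scope of the results.

\subsection{Two measurements of a direction}

Let $M$ be the sphere of radius $R$ in $\RR^3$ and $D=2$, so that the nominal $p$-value at $T=t$ is $e^{-t/2}$. With $r_i=n_i|x_i|$ and $r=|n_1x_1+n_2x_2|$ we have $T=2R(r_1+r_2-r)$. This is the Gaussian counterpart of Watson's statistic~\cite{Watson}.

For pure noise $r_i$ has the density $2r_i^2\phi_{n_i}(r_i)/n_i$, where $\phi_n$ is now one-dimensional. Given $r_1$ and $r_2$, the density of $r$ is $r/(2r_1r_2)$ on $|r_1-r_2|<r<r_1+r_2$. The averaged likelihood ratio is $e^{-\nt R^2/2}\sinh(Rr)/(Rr)$. On this range the true joint density is therefore
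\begin{equation}
2R\sinh(Rr)\,\psi_1(r_1)\psi_2(r_2)\,,\qquad
\psi_i(r)=\frac{r\,\phi_{n_i}(r)}{n_iR}\,e^{-n_iR^2/2}.
\end{equation}
The event $T>t$ requires $r_1,r_2>s$, with $s=t/4R$. Integrating $2R\sinh(Rr)$ over $r$ on this event gives $4\sinh[R(r_1-s)]\sinh[R(r_2-s)]$. The remaining integrals factorise and are Gaussian, with the result
\begin{equation}
{\rm Pr}(T>t)=e^{-t/2}\,G(\sqrt{n_1}R,t)\,G(\sqrt{n_2}R,t)\,,
\end{equation}
\begin{equation}
G(b,t)={\cal N}\Bigl(b-\frac t{4b}\Bigr)+e^{t/2}\,{\cal N}\Bigl(-b-\frac t{4b}\Bigr).
\end{equation}
Here ${\cal N}$ is the standard normal distribution function. The function $G$ is the probability that a Brownian motion with drift $b$ reaches the level $t/4b$ by time one. So $G\le1$, and in this model the PG is conservative at all exposures. If the radius is five standard deviations in each experiment, a nominal $3\sigma$ tension ($t=11.83$) has a $p$-value whose relative error is about $2\times10^{-6}$.

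\subsection{Real and complex mixing}

For three generations the model \eqref{eq:orbit} has six parameters, and its PG has no power corrections. Suppose instead that the observable is real symmetric and $Q$ is orthogonal. Likelihood ratio tests for such data were studied in the large sample limit in Ref.~\cite{SMT}. Now $M$ is the quotient of ${\rm SO}(m)$ by a non-trivial finite group, so it is not simply connected. By Proposition~\ref{prop:lower} power corrections are present for every choice of distinct eigenvalues. Removing the phases therefore makes the PG less accurate at large exposure, although it halves the number of parameters and leaves $R$ unchanged.

\subsection{General remarks}

({\it a}) The proof of Proposition~\ref{prop:laplace} uses the fact that the PG compares several fits. In Eq.~\eqref{eq:pair} the corrections to the Laplace approximation enter once through the combined fit and once through the individual ones. This produces the sum of squares and excludes accidental cancellations.

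({\it b}) Reference~\cite{MS} stresses that the PG is unaffected by insensitive data points and by the quality of the individual fits. Adding independent observables with fixed predictions changes neither $T$ nor $R$, so our bounds share the first property. Proposition~\ref{prop:upper} gives a quantitative form of the second one in a curved model.

({\it c}) The lower bounds concern the worst case in Eq.~\eqref{eq:eps}, and their proof uses very unequal exposures. We do not claim them for one prescribed ratio of exposures or one significance level. Nor do they cover non-compact models, or data sets with different predictions. The upper bound holds uniformly over all exposures above $n$.

({\it d}) For $P\le3$ the round two-dimensional sphere is the only exceptional model. For even $P\ge4$ we have necessary conditions and examples, but no complete classification.

\section{Conclusions}
\label{sec:concl}

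We have studied how far the exact $\chi^2$-distribution of the PG extends beyond linear models. Our setting consists of Gaussian data sets which differ only in exposure, and of a smooth, compact, connected manifold of predictions without boundary. For an even number of parameters the smallest possible worst-case error is $\exp[-nR^2/2+o(n)]$, and the fit of a unitary mixing matrix in Sec.~\ref{sec:upper} attains it. For an odd number of parameters, or a manifold which is not simply connected, a power of $1/n$ cannot be avoided. Within this setting, the topology of the model can exclude exponential accuracy, and the largest curvature sets the sharp limit on its rate.

\end{document}
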